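# Uniform Encodings of the Ramsey Problem: Triangle-versus-Clique Arrowing Is $\Pi_2^P$-Complete

Claude

*Autonomous unpublished manuscript*

In Disjunctive Logic Programming, a problem is normally encoded by one fixed program, and its instances are supplied as facts. The Ramsey benchmark of the DLV system is an exception. It asks for an edge coloring without a red $s$-clique and without a blue $k$-clique, and it uses a separate head-cycle free program for each pair of clique sizes.

This paper determines what it takes to replace these programs by a single one that works on arbitrary input graphs. We prove that, for every fixed $s\ge 3$ and with $k$ in the input, deciding whether such a coloring exists is $\Sigma_2^P$-complete. Equivalently, deciding $F\to(K_s,K_k)$ is $\Pi_2^P$-complete. Schaefer had proved this with a fixed tree in place of $K_s$. A uniform program with unrestricted disjunction exists, but there is no head-cycle free one, even with negation and weak constraints, unless the Polynomial Hierarchy collapses. The main step is a polynomial-time construction, for fixed $s$ and $k\ge 2s$, of graphs that force the color of an edge.

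We also study the diagonal case $s=k$. We show that it is neither in $\Delta_2^P$ nor $\Sigma_2^P$-hard, unless 2QBF with $N$ terms can be decided in time $2^{O(\sqrt N)}$ with an NP oracle.

## 1. INTRODUCTION

In their description of the DLV system, Leone et al. [2006] develop the Guess/Check/Optimize methodology and chart the complexity of the fragments of the DLV language. The main dividing line is head-cycle freeness. Reasoning with ground head-cycle free programs stays within $\Delta_2^P$, whereas unrestricted disjunction reaches the second level of the Polynomial Hierarchy and requires the full model checker of the system.

One of their examples, Ramsey numbers, comes without a uniform program. For clique sizes $s$ and $k$ they use the following program $\mathcal P_{s,k}$, where each edge $uv$ with $u<v$ is given as a fact $arc(u,v)$:

$$
\begin{array}{l}
blue(X,Y)\ \mathtt v\ red(X,Y)\ \text{:-}\ arc(X,Y).\\[2pt]
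\text{:-}\ \bigwedge_{1\le i<j\le s} red(X_i,X_j).\qquad\quad
\text{:-}\ \bigwedge_{1\le i<j\le k} blue(X_i,X_j).
\end{array}
$$

They run it on complete graphs, but it is correct on every graph. They also point out that the program changes with the instance [Leone et al. 2006, Sections 3.3.4 and 7.2]. On $K_n$, its instantiation has $\binom n2+\binom ns+\binom nk$ rules, which explains the 1,651 rules they report for $s=3$, $k=5$, $n=13$. It is natural to ask whether a better encoding, or a better instantiator, can remove the exponential dependence on $k$ while staying head-cycle free.

This is a question about the *arrowing* relation $F\to(G,H)$, which holds if every red/blue coloring of the edges of $F$ has a red $G$ or a blue $H$. For fixed cliques $G$ and $H$ with at least three vertices, arrowing is co-NP-complete [Burr 1990]; see [Hassan 2024; 2026] for other fixed pairs. Schaefer [2001] proved that $F\to(T,K_k)$ is $\Pi_2^P$-complete for every fixed tree $T$ with at least two edges. He also obtained a more general completeness theorem, under the assumption that certain gadget graphs can be constructed in polynomial time. Ko and Lin [1995] proved $\Pi_2^P$-completeness for cliques when edges may be colored in advance. Head-cycle free programs with long non-ground rules can express $\Sigma_2^P$-complete problems [Eiter et al. 2007; Bichler et al. 2016], but those results choose the rules to suit the reduction. To our knowledge, the case of two cliques in an uncolored graph has not been settled.

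The obstacle is the construction of *determiners*, graphs that force the color of an edge. The classical existence proofs for such gadgets [Burr et al. 1976; Burr et al. 1985] treat the clique sizes as constants. A reduction must build them in time polynomial in $k$, and it cannot look up the Ramsey numbers involved. Our contributions are as follows.

(1) We give a uniform program for the coloring problem, using the saturation technique of Eiter and Gottlob [1995]. This is a routine upper bound.

(2) For every fixed $s\ge3$ and all $k\ge 2s$, we construct determiners in time polynomial in $k$ (Theorem 4.7). The idea is to force the colors of most edges in a large family, leaving enough slack for an explicit coloring, and to obtain exact control of one edge only in the last step.

(3) We deduce that, on arbitrary graphs and for every fixed $s\ge 3$, the coloring problem is $\Sigma_2^P$-complete (Theorem 5.1). Hence the program in (1) cannot be made head-cycle free unless $\Sigma_2^P=\Delta_2^P$.

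(4) For $s=k\ge 3$, we show that gadgets forcing two edges to differ exist with size polynomial in the Ramsey number $R(k,k)$. It follows that the diagonal problem is neither in $\Delta_2^P$ nor $\Sigma_2^P$-hard, unless 2QBF with $N$ terms is decidable in time $2^{O(\sqrt N)}$ with an NP oracle (Corollary 5.6).

Section 2 fixes notation, and Section 3 presents the uniform program. Section 4 contains the construction of determiners. In Section 5 we derive and discuss the complexity results, and Section 6 concludes.

## 2. PRELIMINARIES

### 2.1 Programs and Their Complexity

We use the syntax and semantics of [Leone et al. 2006]. In particular, in the absence of weak constraints, $M$ is an *answer set* of a program if it is a minimal model of the reduct of the ground program with respect to $M$. The fragment DLV$[\mathrm{v_h},\mathrm{not},w]$ allows head-cycle free disjunction, arbitrary negation, and weak constraints. For its ground programs, answer set existence is in NP, and brave and cautious reasoning are in $\Delta_2^P$ [Leone et al. 2006, Section 4].

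An *encoding* of a decision problem in a fragment is a polynomial-time map from instances to ground programs of that fragment, possibly with a query atom. The answer must be given by the existence or nonexistence of an answer set, or by brave or cautious reasoning. An encoding is *uniform* if it instantiates one fixed program over facts describing the instance. Our lower bounds apply to all encodings.

The problem 2QBF asks whether a formula $\Phi=\exists X\forall Y\phi$ is true, where $\phi$ is a disjunction of $N$ terms of three literals each. It is $\Sigma_2^P$-complete [Stockmeyer 1976]. We assume that every variable of an input formula occurs in $\phi$, so that its length is polynomial in $N$. Hardness always refers to polynomial-time many-one reductions.

### 2.2 Colorings and Gadgets

Graphs are finite, simple, and nonempty. A *coloring* assigns red or blue to each edge. It is *$(s,k)$-good* if it has no red $K_s$ and no blue $K_k$. We write $F\to(s,k)$ if $F$ has no such coloring, and $R(s,k)$ for the least $n$ with $K_n\to(s,k)$. For $k\ge3$ we have $2^{k/2}<R(k,k)\le4^k$ [Erdős 1947; Erdős and Szekeres 1935].

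The *cone* $z+H$ is obtained by joining a new vertex $z$ to all vertices of $H$. Graph homomorphisms are injective on cliques, so pulling a good coloring back along a homomorphism gives a good coloring.

DEFINITION 2.1. A *blue $(s,k)$-determiner* is a graph with a distinguished edge $e$, such that the graph has an $(s,k)$-good coloring and $e$ is blue in every such coloring. Red determiners are defined in the same way.

A *$k$-sender* is a graph with a distinguished induced path $x,z,x'$, such that the graph has a $(k,k)$-good coloring and $zx$ and $zx'$ have different colors in every such coloring.

To *attach* a graph $D$ to a graph $B$ means to add a fresh copy of $D$ and to identify an induced subgraph of it with an isomorphic induced subgraph of $B$.

LEMMA 2.2. *Let $F$ be obtained by attaching any number of graphs to $B$. A coloring of $F$ is good if and only if it is good on $B$ and on every attached copy.*

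PROOF. The graph $B$ and the copies are induced subgraphs of $F$. A vertex outside $B$ has all its neighbors in its own copy. Thus every clique lies in $B$ or in one copy. □

### 2.3 The Problems Considered

The problem RAMCOL is the following: given a graph $F$ and integers $s,k\ge3$ in unary, decide whether $F$ has an $(s,k)$-good coloring. We write RAMCOL$_s$ for its restriction to a fixed value of $s$, and RAMCOL$_=$ for its restriction to $s=k$.

## 3. A UNIFORM ENCODING

Let $F$ have vertices $1,\dots,n$. We represent an instance by the following facts:

— $node(v)$ for each vertex, $first(1)$, $last(n)$, and $next(v,v+1)$ for $v<n$;

— $arc(u,v)$ for each edge with $u<v$, and $gap(u,v)$ for each ordered pair that is not an edge, including the pairs with $u=v$;

— $slot(red,i)$ for $1\le i\le s$, and $slot(blue,i)$ for $1\le i\le k$.

The program $\mathcal P_{unif}$ guesses a coloring and checks that every attempt to fill the slots of one color with a clique of that color fails.

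```
% Guess
col(X,Y,red) v col(X,Y,blue) :- arc(X,Y).
% Check: select a vertex for each slot
from(C,I,X) :- slot(C,I), first(X).
at(C,I,X) v from(C,I,Y) :- from(C,I,X), next(X,Y).
at(C,I,X) :- from(C,I,X), last(X).
% Check: the selection is not a clique of color C
ok(C) :- at(C,I,X), at(C,J,Y), I <> J, gap(X,Y).
ok(C) :- at(C,I,X), at(C,J,Y), col(X,Y,D), C <> D.
% Check: saturate
at(C,I,X)   :- ok(C), slot(C,I), node(X).
from(C,I,X) :- ok(C), slot(C,I), node(X).
:- not ok(red).
:- not ok(blue).
```

PROPOSITION 3.1. *The answer sets of $\mathcal P_{unif}$ together with these facts correspond one-to-one to the $(s,k)$-good colorings of $F$.*

PROOF. For a coloring $\chi$, let $M_\chi$ consist of the facts, the $col$ atoms describing $\chi$, both $ok$ atoms, and all atoms $at(c,i,v)$ and $from(c,i,v)$ for slots $(c,i)$ and vertices $v$. Every answer set contains some $M_\chi$. Since $M_\chi$ is a model of the reduct, the answer set equals $M_\chi$.

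A smaller model of the reduct has the same $col$ atoms and must omit some $ok(c)$. By the selection rules, it contains an atom $at(c,i,v_i)$ for every slot of color $c$. As $ok(c)$ is not derived, the $v_i$ are distinct and form a clique of color $c$.

Conversely, suppose such a clique is given. Delete $ok(c)$ from $M_\chi$. Among the $at$ and $from$ atoms of color $c$, keep only $at(c,i,v_i)$ and $from(c,i,u)$ for $u\le v_i$. The result is a smaller model of the reduct. Thus $M_\chi$ is an answer set exactly if $\chi$ is good. □

The atoms in the head of the second disjunctive rule depend on each other through $ok$, so $\mathcal P_{unif}$ is not head-cycle free.

## 4. DETERMINERS IN POLYNOMIAL TIME

We proceed in three steps. Section 4.1 provides cones in which most edges at the apex must be blue. Section 4.2 overlays many such cones without creating unwanted cliques. Section 4.3 uses the result to force a single edge.

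### 4.1 Graphs All of Whose Large Subsets Contain a Given Graph

Placing blow-ups of a graph on the lines of a finite geometry is a known method in vertex Ramsey theory [Brown and Rödl 1991; Dudek and Rödl 2010]. We need a deterministic version. As in [Wenger 1991], we take directions from the moment curve.

LEMMA 4.1. *Given a graph $A$ with $m$ vertices and an integer $r\ge1$, one can construct, in time polynomial in $m$ and $r$, a graph $H=H(A,r)$ and a family of vertex sets, called blocks, such that:*

(H1) *two blocks share at most one vertex, and every clique lies in a block;*

(H2) *the subgraph induced by each block has a homomorphism to $A$;*

(H3) *every set of at least $|V(H)|/r$ vertices contains a copy of $A$;*

(H4) *the sizes of the blocks add up to at most $(20mr)^7$.*

PROOF. Choose a prime $q$ with $10mr<q\le20mr$, and let $V(H)=\mathbb F_q^6$. For $t\in\mathbb F_q$ put
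$$\gamma_t=(1,t,t^2),\qquad E_t=\{(\alpha\gamma_t,\beta\gamma_t):\alpha,\beta\in\mathbb F_q\},\qquad u_t=(1,t,\dots,t^5)\in E_t .$$
The blocks are the cosets of the planes $E_t$. Their sizes add up to $q^7$, which gives (H4).

A coset of $E_t$ splits into $q$ cosets of $\mathbb F_qu_t$, which we call its *rows*. In each block, label the rows with vertices of $A$, using every label at least $\lfloor q/m\rfloor\ge q/(2m)$ times. Join two points of the block if the labels of their rows are adjacent in $A$.

Any three of the vectors $\gamma_t$ are linearly independent, so the sum of any three distinct planes $E_t$ is direct. In particular, two blocks share at most one point, and (H2) follows.

Let $x,y,z$ be a triangle. Its three differences are nonzero, add up to zero, and lie in planes $E_{t_1},E_{t_2},E_{t_3}$. By directness, no value occurs exactly once among $t_1,t_2,t_3$. So the three values are equal, and the triangle lies in one block. A clique containing an edge therefore lies in the unique block of that edge. This proves (H1).

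For (H3), let $U$ have density $\delta\ge1/r$, and let $f$ be its indicator function. Let $f_t(x)$ be the average of $f$ over the row $x+\mathbb F_qu_t$. This averaging keeps the Fourier coefficients $\hat f(\xi)$ with $\xi\cdot u_t=0$ and removes the others. For $\xi\neq0$, the polynomial $\xi\cdot u_t$ in $t$ has at most five roots. By Parseval's identity,
$$\mathbb E_{t,x}\,(f_t(x)-\delta)^2=\sum_{\xi\ne0}|\hat f(\xi)|^2\,\Pr_t[\xi\cdot u_t=0]\le\frac{5\delta}{q}.$$
On a row that misses $U$, the square on the left equals $\delta^2$. So the fraction of rows missing $U$ is at most $5/(q\delta)<1/(2m)$. Hence in some block fewer than $q/(2m)$ rows miss $U$. In that block, $U$ contains a point with every label, and thus a copy of $A$. □

LEMMA 4.2. *Let $H=H(A,r)$.*

(1) *If $A$ has an $(a,b)$-good coloring, then so has $H$.*

(2) *If $A\to(s-1,k)$, then in every $(s,k)$-good coloring of a cone $x+H$, the fraction of red edges among the edges at $x$ is less than $1/r$.*

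PROOF. For (1), pull the coloring back to each block by (H2), and apply (H1). If (2) failed, the red neighborhood of $x$ would contain a copy of $A$ by (H3). This copy has a blue $K_k$ or a red $K_{s-1}$, and the latter forms a red $K_s$ with $x$. □

### 4.2 Layered Graphs

We next build a graph with many cliques, in which every edge of these cliques is an apex edge of a cone over $H$. To keep the cones apart, we use the method of Margulis [1982] for avoiding short cycles.

LEMMA 4.3. *In time polynomial in $n$, one can list a finite group $\Gamma$ and elements $a_1,\dots,a_n$ such that no nonempty reduced word of length at most 12 in the $a_c^{\pm1}$ equals the identity.*

PROOF. The integer matrices $P=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $Q=\begin{pmatrix}1&0\\2&1\end{pmatrix}$ freely generate a free group [Sanov 1947]. Hence so do the conjugates
$$a_c=P^cQP^{-c}=\begin{pmatrix}1+4c&-8c^2\\2&1-4c\end{pmatrix},\qquad 1\le c\le n.$$
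A product of at most 12 of these matrices and their inverses has entries of absolute value at most $(16n^2)^{12}$. If it differs from the identity, it still does so modulo $\mu=(16n^2)^{12}+2$. Take $\Gamma=SL_2(\mathbb Z/\mu\mathbb Z)$. □

LEMMA 4.4. *Given a graph $H$ and $\ell\ge2$, one can construct, in time polynomial in $|V(H)|$ and $\ell$, a graph $L(\ell,H)$ partitioned into layers $V_1,\dots,V_\ell$, and a family of cliques $(x_1,\dots,x_\ell)\in V_1\times\dots\times V_\ell$, called lines, with the following properties. Here $N_j(x)$ is the set of neighbors of $x$ in $V_j$.*

(L1) *The layer $V_1$ is independent. For $i<j$ and $x\in V_i$, the set $N_j(x)$ induces a copy of $H$.*

(L2) *For a uniformly random line, $x_1$ is uniform in $V_1$. For $i<j$, conditionally on $x_i$, the vertex $x_j$ is uniform in $N_j(x_i)$.*

(L3) *Adjacent vertices $y,y'$ of one layer $V_j$ have exactly one common neighbor $x$ outside $V_j$. This vertex lies in a lower layer and is adjacent to all common neighbors of $y$ and $y'$ in $V_j$.*

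PROOF. Take $\Gamma$ from Lemma 4.3, with one element $a_{i,v}$ for each $1\le i\le\ell$ and $v\in V(H)$. We first define a bipartite incidence graph $I$. Its *points* are the pairs $(i,g)$ with $g\in\Gamma$, and $V_i=\{i\}\times\Gamma$. Its *lines* are the pairs $(v,g)\in V(H)\times\Gamma$. The line $(v,g)$ has *label* $v$ and is incident with the points $(i,ga_{i,v})$ for $1\le i\le \ell$. Thus each line has one point in each layer, and each point lies on one line of each label.

Traversing an edge of $I$ multiplies the group coordinate by some $a_{i,v}^{\pm1}$. Distinct edges at a vertex have distinct indices $(i,v)$. A cycle therefore spells a reduced word equal to the identity, and so $I$ has no cycle of length at most 12.

The vertices of $L(\ell,H)$ are the points. Points in different layers are adjacent if they lie on a common line. Points $y,y'\in V_j$ are adjacent if $I$ contains a path $y,\lambda,x,\lambda',y'$ such that $x$ is in a lower layer and the labels of $\lambda$ and $\lambda'$ are adjacent in $H$. Note that two points are joined by at most one path of length four in $I$.

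Clearly $V_1$ is independent. Let $x\in V_i$ and $i<j$. The lines through $x$ meet $V_j$ in distinct points, one for each label. Two of these points are joined by a path of length four through $x$, so they are adjacent exactly if the two labels are adjacent. This gives (L1). Since every point lies on the same number of lines, it also gives (L2).

For (L3), let $x$ be the midpoint of the path that makes $y$ and $y'$ adjacent. Every common neighbor outside $V_j$ is the midpoint of a path of length four from $y$ to $y'$, and hence equals $x$. Now let $w\in V_j$ be a common neighbor. The three paths of length four between $y,y',w$ have at most 12 edges in total, so their union is a tree. In a tree, the three paths between vertices at pairwise distance four have a common midpoint. Thus $w$ and $x$ lie on a common line. □

We use two consequences of (L3).

First, every clique of $L(\ell,H)$ is of one of two kinds. Either it is *transversal*, meaning that it has at most one vertex in each layer, or it is contained in a set $\{x\}\cup N_j(x)$ with $x$ in a layer below $V_j$.

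Second, every edge inside a layer lies in exactly one of these sets $N_j(x)$. Given a coloring $\pi$ of $K_\ell$ and a coloring $\chi$ of $H$, we can therefore color all edges between $V_i$ and $V_j$ with $\pi(ij)$, and each of these copies $N_j(x)$ of $H$ according to $\chi$. We call this the *standard coloring* for $\pi$ and $\chi$.

### 4.3 From Most Edges to One Edge

To apply Lemma 4.2, we need a graph that has no $(s-1,k)$-good coloring, but that can be colored with much smaller blue cliques once a red $K_{s-1}$ is allowed. For $s=3$, the graph $K_k$ will do. The next lemma covers all $s$.

LEMMA 4.5. *Fix $s\ge2$. Given $k\ge3$, one can construct in time polynomial in $k$ a graph $A_s$ such that $A_s\to(s,k)$ and $A_s$ has an $(s+1,\lceil k/2\rceil+s-1)$-good coloring.*

PROOF. Put $c=\lceil k/2\rceil$. Let $\pi$ be a coloring of $K_k$ whose red edges form a maximum matching. It is $(3,c+1)$-good, so we can take $A_2=K_k$. For $s\ge3$, let
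$$H=H(A_{s-1},k^2),\qquad A_s=L(k,H).$$
For fixed $s$, this is a constant number of polynomial-time steps.

Suppose that $A_s$ has an $(s,k)$-good coloring, and choose a random line. By (L1), (L2), and Lemma 4.2(2), each of its $\binom k2$ edges is red with probability less than $k^{-2}$. So some line is a blue $K_k$, a contradiction.

By induction and Lemma 4.2(1), $H$ has an $(s,c+s-2)$-good coloring $\chi$. Consider the standard coloring for $\pi$ and $\chi$. A transversal clique has at most 2 vertices if it is red, and at most $c$ if it is blue. Any other monochromatic clique consists of a monochromatic clique of $\chi$ and at most one more vertex. Hence the coloring is $(s+1,c+s-1)$-good. □

LEMMA 4.6. *Fix $s\ge3$. Given $k\ge2s$, one can construct in time polynomial in $k$ a graph $S$, a vertex $z$, and a nonempty independent set $W$ of neighbors of $z$, such that:*

(1) *some $(s,k)$-good coloring of $S$ makes all edges between $z$ and $W$ red;*

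(2) *every $(s,k)$-good coloring of $S$ makes fewer than $|W|/s^2$ of these edges blue.*

PROOF. Let $H=H(A_{s-1},k^4)$, $S=z+L(k-1,H)$, and $W=V_1$. Again put $c=\lceil k/2\rceil$.

(1) Let $\chi$ be an $(s,c+s-2)$-good coloring of $H$. Give $L(k-1,H)$ the standard coloring for $\chi$ in which all edges between layers are blue. Color the edges from $z$ to $V_1$ red, and the other edges at $z$ blue.

The red edges at $z$ lie in no red triangle, because $V_1$ is independent. Every other red clique containing an edge lies in one of the copies of $H$, and so has fewer than $s$ vertices.

Let $K$ be a blue clique. If $K\setminus\{z\}$ is transversal, then $K$ has at most one vertex in each of the $k-1$ sets $\{z\}\cup V_1,V_2,\dots,V_{k-1}$. Otherwise $K\subseteq\{z,x\}\cup N_j(x)$ for one of the copies $N_j(x)$ of $H$. Since $s\le\lfloor k/2\rfloor$, this gives
$$|K|\le 2+(c+s-3)\le k-1 .$$

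(2) Fix a good coloring, and choose a random line $(x_1,\dots,x_{k-1})$. As in Lemma 4.5, each edge $x_ix_j$ is red with probability less than $k^{-4}$.

The same bound holds for $zx_j$ when $j\ge2$. Indeed, conditionally on $x_1$, the vertex $x_j$ is uniform in $N_j(x_1)$, and Lemma 4.2(2) applies to the cone formed by $z$ and $N_j(x_1)$.

The $k$-clique $\{z,x_1,\dots,x_{k-1}\}$ must contain a red edge. Therefore $zx_1$ is blue with probability less than $\binom k2k^{-4}<s^{-2}$. As $x_1$ is uniform in $W$, the claim follows. □

We can now remove the remaining error.

THEOREM 4.7. *Fix $s\ge3$. Given $k\ge2s$, a blue and a red $(s,k)$-determiner can be constructed in time polynomial in $k$.*

PROOF. Let $B$ be the complete $s$-partite graph with parts $U_1=\{u\}$, $U_2=\{v\}$, and $U_3,\dots,U_s$ of size $|W|$ each. For every $j\ge3$ and every $x\in U_1\cup\dots\cup U_{j-1}$, attach a copy of $S$, identifying $z$ with $x$ and $W$ with $U_j$. The identified subgraph is an induced star on both sides.

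Color $uv$ blue and all other edges of $B$ red. The red graph is $(s-1)$-partite, so this coloring of $B$ is good. By Lemmas 4.6(1) and 2.2, it extends to a good coloring of the whole graph.

Now take any good coloring, and choose one vertex from each part, uniformly and independently. By Lemma 4.6(2), each edge of the resulting $K_s$ other than $uv$ is blue with probability less than $s^{-2}$. For some choice, all these edges are red. Hence $uv$ is blue, and we have a blue determiner.

For a red determiner, take $K_k$ and attach a blue determiner, along its distinguished edge, to every edge but one. The remaining edge must be red. By Lemma 2.2, coloring it red yields a good coloring. □

## 5. THE COMPLEXITY OF RAMSEY COLORING

### 5.1 A Fixed Red Clique

Determiners allow us to prescribe colors, which brings us to a setting like that of Ko and Lin [1995]. The reduction below adds an existential choice to Karp's [1972] reduction from satisfiability to the clique problem.

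THEOREM 5.1. *For every fixed $s\ge3$, RAMCOL$_s$ is $\Sigma_2^P$-complete. Equivalently, given a graph $F$ and an integer $k$, deciding $F\to(K_s,K_k)$ is $\Pi_2^P$-complete. RAMCOL is $\Sigma_2^P$-complete as well.*

PROOF. *Membership.* Guess a coloring, and ask an NP oracle whether it has a red $K_s$ or a blue $K_k$.

*Hardness.* Let $\Phi=\exists X\forall Y\phi$ have $N$ terms, and put $k=|X|+N+1$. By adding unused variables to $X$, we may assume that $k\ge2s$. We build a partially colored graph $B$ with the following vertices:

— for each $x\in X$, a *group* of two *variable vertices*, labeled $x$ and $\neg x$;

— for each term, a group of three *term vertices*, labeled with the complements of its literals;

— a vertex $z$, and a set $D$ of $s-3$ further vertices.

There are $k-1$ groups. The edges of $B$ are the following:

— blue edges between any two vertices of different groups whose labels are not complementary, and between $z$ and every term vertex;

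— red edges between the two vertices of each variable group, inside $D$, and from $D$ to $z$ and to every variable vertex;

— uncolored edges between $z$ and the variable vertices.

Consider any completion of this coloring. A red clique containing an edge lies within the union of $D$, $\{z\}$, and one variable group. This union has exactly $s$ vertices. So there is no red $K_s$ if and only if every variable group has a vertex joined to $z$ in blue.

No blue edge meets $D$ or lies inside a group. So a blue $K_k$ consists of $z$ and one vertex from each group, where the labels are consistent and the chosen variable vertices are joined to $z$ in blue.

Suppose that an assignment $\sigma$ to $X$ witnesses $\Phi$. Color the edge from $z$ to a variable vertex blue exactly if $\sigma$ makes its label true. There is no red $K_s$. The labels of a blue $K_k$ would give an extension of $\sigma$ that falsifies every term. Hence the completion is good.

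Conversely, take a good completion. In each variable group, choose a vertex joined to $z$ in blue, and let $\sigma$ make the chosen labels true. Suppose that some extension of $\sigma$ falsifies $\phi$. Then every term group has a vertex whose label is true under this extension. Together with $z$ and the chosen variable vertices, these vertices form a blue $K_k$, a contradiction. So $\sigma$ witnesses $\Phi$.

Finally, obtain $F$ by attaching to each colored edge of $B$ a determiner of that color. By Theorem 4.7, this takes polynomial time. By Lemma 2.2, $F$ has a good coloring if and only if the partial coloring of $B$ has a good completion. □

COROLLARY 5.2. *Let $s\ge3$. Unless $\Sigma_2^P=\Delta_2^P$, RAMCOL$_s$ has no encoding in* DLV$[\mathrm{v_h},\mathrm{not},w]$.

PROOF. By Section 2.1, such an encoding would place RAMCOL$_s$ in $\Delta_2^P$. □

### 5.2 The Diagonal Case

For $s=k$ there are no determiners, since the colors can be exchanged, and senders take their place. We obtain a sender by splitting a vertex of an uncolorable structure, an idea that goes back to Burr et al. [1976]. Lemma 4.1 keeps the structure small.

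LEMMA 5.3. *For every $k\ge3$, there is a $k$-sender with at most $(40R(k,k))^7$ vertices. It can be computed in time $2^{O(k)}$ with an oracle for RAMCOL$_=$.*

PROOF. Let $m=R(k,k)-2$. We first check that $m\ge R(k-1,k)$. Take a $(k-1,k)$-good coloring of the complete graph on $R(k-1,k)-1$ vertices. Add two vertices, joined to each other in blue and to all old vertices in red. The result is $(k,k)$-good, which proves the inequality.

Thus $K_m\to(k-1,k)$. Let $H=H(K_m,2)$. In a $(k,k)$-good coloring of $z+H$, fewer than half of the edges at $z$ would be red, by Lemma 4.2(2). By symmetry, fewer than half would be blue. Hence $z+H\to(k,k)$.

Let $H_0$ be the disjoint union of the subgraphs induced by the blocks of $H$. The cone $z+H_0$ has a homomorphism to $K_{m+1}$, so it has a good coloring. Repeatedly merge two vertices that represent the same vertex of $H$. This gives a sequence $H_0,H_1,\dots,H_t=H$.

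By (H1), the natural homomorphism from each $H_i$ to $H$ is bijective on edges. Also by (H1), the edges of any clique of $H_i$ come from a single block. These edges therefore form a clique in every graph of the sequence.

Choose $i$ such that $z+H_i$ has a good coloring and $z+H_{i+1}$ has none. Let $x$ and $x'$ be the vertices merged at this step. They are not adjacent, as they represent the same vertex of $H$.

Suppose that a good coloring of $z+H_i$ gives $zx$ and $zx'$ the same color. It then induces a coloring of $z+H_{i+1}$. Every clique of $z+H_{i+1}$ lifts to a clique of $z+H_i$ with the same colors, so the induced coloring is good. This contradicts the choice of $i$. Thus $z+H_i$ is a $k$-sender, and by (H4) it has at most $(40m)^7+1\le(40R(k,k))^7$ vertices.

To compute it, find $R(k,k)\le4^k$ by querying the oracle on complete graphs, and then find $i$ by querying it on the cones $z+H_j$. □

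A *tie* on a graph is a requirement that two distinct edges have equal colors, or that they have different colors.

LEMMA 5.4. *Given a graph $B$, a list of ties, and a $k$-sender with $k\ge3$, one can construct in polynomial time a graph that has a $(k,k)$-good coloring if and only if $B$ has one satisfying all ties.*

PROOF. Write the edges of a tie as $ab$ and $cd$ with $b\ne c$. Add a path from $b$ to $c$ with new inner vertices: two of them for an equality, and three for an inequality. The new edges lie in no triangle. In the walk $a,b,\dots,c,d$, any two consecutive edges form an induced path.

After adding all these paths, attach a sender to each such pair of consecutive edges. In a good coloring, the colors alternate along each walk, so the ties hold. Conversely, a good coloring of $B$ satisfying the ties extends alternately to the paths. It then extends to the senders by Lemma 2.2, exchanging the colors of a sender where necessary. □

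Part (1) of the next theorem rests on the known observation that only cliques of logarithmic size matter in the diagonal case (cf. [Schaefer 2001]). Part (2) is the corresponding lower bound.

THEOREM 5.5.

(1) *On graphs with $n$ vertices, RAMCOL$_=$ is decidable in nondeterministic time $n^{O(\log n)}$.*

(2) *2QBF with $N$ terms is decidable in deterministic time $2^{O(\sqrt N)}$ with an oracle for RAMCOL$_=$.*

PROOF. (1) If $n\le2^{k/2}$, then $n<R(k,k)$ and we accept. Otherwise $k<2\log_2n$, and we guess a coloring and inspect all sets of $k$ vertices.

(2) Given $\Phi=\exists X\forall Y\phi$, put $k=\lceil\sqrt N\rceil+2$. Distribute the terms over $k-1$ groups, possibly empty, of at most $k-2$ terms each. A *selection* for a group is a consistent set of literals obtained by choosing one literal from each of its terms and complementing it.

We build a graph $B$ with ties. It contains an isolated reference edge, which we may assume to be blue by exchanging colors. We can fix the color of any other edge by tying it to the reference edge. The remaining parts of $B$ are as follows.

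— For each $x\in X$, there is an isolated edge $e_x$. We read $x$ as true if $e_x$ is red.

— The *main part* has a vertex $w$ for each group and each of its selections. Vertices of different groups are joined if the union of their selections is consistent, and these edges are fixed to blue. A further vertex $z$ is joined to every $w$.

— For each $w$, there is a separate $k$-clique $C_w$. One of its edges is tied to have the color of $zw$. For each literal of $w$ over a variable $x\in X$, another edge is tied to $e_x$ so that it is red exactly if the literal is true. All remaining edges are fixed to red.

Since $k-1<\binom k2$, at least one edge of $C_w$ is fixed to red. Hence $C_w$ is monochromatic exactly if $zw$ is red and all $X$-literals of $w$ are true. The main part has no red triangle. A blue $K_k$ in it consists of $z$ and one selection from each group, where the selections are jointly consistent and all are joined to $z$ in blue.

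If $\sigma$ witnesses $\Phi$, color the edges $e_x$ according to $\sigma$. Color $zw$ blue exactly if $\sigma$ satisfies the $X$-literals of $w$, and color all other edges as the ties require. No $C_w$ is monochromatic. A blue $K_k$ in the main part would give an extension of $\sigma$ falsifying $\phi$. So the coloring is good.

Conversely, take a good coloring satisfying the ties, and read off $\sigma$ from the edges $e_x$. If an extension of $\sigma$ falsified $\phi$, it would satisfy a selection $w$ in every group. The cliques $C_w$ force the corresponding edges $zw$ to be blue, which gives a blue $K_k$. So $\sigma$ witnesses $\Phi$.

Each group has at most $3^{k-2}$ selections, so $B$ has size $2^{O(k)}$. Compute a sender by Lemma 5.3, apply Lemma 5.4, and query the oracle on the resulting graph. □

We interpret the theorem under the following assumption.

**(Q)** *2QBF with $N$ terms is not decidable in deterministic time $2^{O(\sqrt N)}$ with an NP oracle.*

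This is a second-level analog of the Satisfiability Hypothesis of Stearns and Hunt [1990], with the exponent $1-\varepsilon$ lowered to $1/2$. It implies $\Sigma_2^P\ne\Delta_2^P$. We make no use of the Exponential Time Hypothesis; on its recent refutation, see [MIT Hardness Group et al. 2026].

COROLLARY 5.6. *Assume* (Q). *Then RAMCOL$_=$ is not in $\Delta_2^P$, and it is hard for neither $\Sigma_2^P$ nor $\Pi_2^P$.*

PROOF. Membership in $\Delta_2^P$ contradicts (Q) by Theorem 5.5(2). By Theorem 5.5(1), either kind of hardness would place 2QBF or its complement in nondeterministic time $2^{O(\log^2N)}$. A single padded NP query of that length would then decide 2QBF, which again contradicts (Q). □

### 5.3 Summary and Discussion

Table I collects the results.

| Clique sizes ($s,k\ge3$) | Existence of a good coloring | Encoding in DLV$[\mathrm{v_h},\mathrm{not},w]$ |
|---|---|---|
| $s$ and $k$ fixed | NP-complete [Burr 1990] | $\mathcal P_{s,k}$ |
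| $s$ fixed, $k$ in the input | $\Sigma_2^P$-complete | none, unless $\Sigma_2^P=\Delta_2^P$ |
| $s$ and $k$ in the input | $\Sigma_2^P$-complete | none, unless $\Sigma_2^P=\Delta_2^P$ |
| $s=k$ in the input | in $\Sigma_2^P$; under (Q), neither in $\Delta_2^P$ nor $\Sigma_2^P$-hard | none, under (Q) |

Table I. The Complexity of Ramsey Coloring on Arbitrary Graphs

Leone et al. place the Ramsey program at the first level of the Polynomial Hierarchy, which is correct for each single program $\mathcal P_{s,k}$. The second row shows that the family $\mathcal P_{3,k}$, with one guessing rule and two constraints, is as hard on arbitrary graphs as their 2QBF and Strategic Companies examples. Corollary 5.2 also limits instantiators. Unless the hierarchy collapses, no polynomial-time procedure turns $\mathcal P_{3,k}$ and its input into a ground head-cycle free program that has an answer set exactly when the original does. This holds whatever rewriting or auxiliary atoms the procedure uses.

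The bound $s\ge3$ is best possible unless the hierarchy collapses, since a graph has a $(2,k)$-good coloring exactly if it has no $k$-clique. Under (Q), the diagonal problem is complete for none of the classes in Tables I–III of [Leone et al. 2006], although $\mathcal P_{unif}$ encodes it.

Our lower bounds need arbitrary input graphs, and they say nothing about the cost of computing the numbers $R(s,k)$. On complete graphs, an instance amounts to three unary integers. The resulting language is sparse, and so it is not NP-hard unless P = NP [Mahaney 1982].

## 6. CONCLUSION

We have shown that arrowing between a fixed clique of size at least three and a clique of given size is $\Pi_2^P$-complete. On arbitrary graphs, a uniform version of the Ramsey programs of DLV therefore needs disjunction with head cycles, unless the Polynomial Hierarchy collapses. The proof rests on explicit determiners whose construction uses no information about Ramsey numbers.

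Two questions remain. The degree of the polynomial in Theorem 4.7 grows rapidly with $s$, and it would be interesting to construct determiners in time $k^{O(s)}$. Moreover, we do not know whether $k$-senders can be constructed in time $2^{O(k)}$ without an oracle. Such a construction would turn Theorem 5.5(2) into a many-one reduction.

## REFERENCES

BICHLER, M., MORAK, M., AND WOLTRAN, S. 2016. The power of non-ground rules in answer set programming. *Theory and Practice of Logic Programming 16*. arXiv:1608.01856.

BROWN, J. I. AND RÖDL, V. 1991. A Ramsey type problem concerning vertex colourings. *J. Combin. Theory Ser. B 52*.

BURR, S. A. 1990. On the computational complexity of Ramsey-type problems. In *Mathematics of Ramsey Theory*. Springer.

BURR, S. A., ERDŐS, P., AND LOVÁSZ, L. 1976. On graphs of Ramsey type. *Ars Combinatoria 1*.

BURR, S. A., NEŠETŘIL, J., AND RÖDL, V. 1985. On the use of senders in generalized Ramsey theory for graphs. *Discrete Math. 54*.

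DUDEK, A. AND RÖDL, V. 2010. An almost quadratic bound on vertex Folkman numbers. *J. Combin. Theory Ser. B 100*.

EITER, T., FABER, W., FINK, M., AND WOLTRAN, S. 2007. Complexity results for answer set programming with bounded predicate arities and implications. *Ann. Math. Artif. Intell. 51*.

EITER, T. AND GOTTLOB, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. *Ann. Math. Artif. Intell. 15*.

ERDŐS, P. 1947. Some remarks on the theory of graphs. *Bull. Amer. Math. Soc. 53*.

ERDŐS, P. AND SZEKERES, G. 1935. A combinatorial problem in geometry. *Compositio Math. 2*.

HASSAN, Z. R. 2024. The complexity of $(P_3,H)$-arrowing and beyond. arXiv:2407.15193.

HASSAN, Z. R. 2026. The complexity of Ramsey arrowing: A computational approach for hardness proofs. In *Proc. WG 2026*. LIPIcs 376, Article 25.

KARP, R. M. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum.

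KO, K.-I. AND LIN, C.-L. 1995. On the complexity of min-max optimization problems and their approximation. In *Minimax and Applications*. Kluwer.

LEONE, N., PFEIFER, G., FABER, W., EITER, T., GOTTLOB, G., PERRI, S., AND SCARCELLO, F. 2006. The DLV system for knowledge representation and reasoning. *ACM Trans. Comput. Logic 7*. arXiv:cs/0211004.

MAHANEY, S. R. 1982. Sparse complete sets for NP: Solution of a conjecture of Berman and Hartmanis. *J. Comput. Syst. Sci. 25*.

MARGULIS, G. A. 1982. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica 2*.

MIT HARDNESS GROUP, BRUNNER, J., DEMAINE, E. D., FREI, F., GOMEZ, T., HECHER, M., LI, J., AND LYNCH, J. 2026. ETH is dead, long live SH. arXiv:2611.02650.

SANOV, I. N. 1947. A property of a representation of a free group. *Doklady Akad. Nauk SSSR 57*.

SCHAEFER, M. 2001. Graph Ramsey theory and the polynomial hierarchy. *J. Comput. Syst. Sci. 62*.

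STEARNS, R. E. AND HUNT, H. B., III. 1990. Power indices and easier hard problems. *Math. Systems Theory 23*.

STOCKMEYER, L. J. 1976. The polynomial-time hierarchy. *Theoret. Comput. Sci. 3*.

WENGER, R. 1991. Extremal graphs with no $C^4$'s, $C^6$'s, or $C^{10}$'s. *J. Combin. Theory Ser. B 52*.
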